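# Selecting and Aggregating Black Box Denoisers without Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ noisy labels and $M$ black box denoisers that each read all of them, we want to match the best denoiser without seeing a clean label. Vanishing regret is known to be possible for two denoisers under binary symmetric noise. We determine the minimax regret of *selecting* a denoiser, up to a factor $n^{o(1)}$, for every $M$ and every known invertible noise matrix with positive entries. We propose Black Box Path Selection (BBPS), which calls each denoiser $\sqrt n$ times on average and has regret $O((\log M/\sqrt n)^{1/2})$. We prove a matching lower bound for all selection rules, even those that know the denoisers completely. In particular, choosing between two denoisers costs $n^{-1/4+o(1)}$. We also show that the exponent $1/2$ cannot be raised uniformly in $M$ by methods that *aggregate* the denoisers in an arbitrary way. The same selection rate holds for bounded estimators of a Gaussian mean.

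## 1 Introduction

Suppose that volunteers have tagged $n$ bird recordings by species, and that an earlier audit told us how often they mistake one species for another. Two contractors offer software that cleans up the tags. Each program reads the whole list of noisy labels and returns a corrected list. We run both, and they disagree on a tenth of the recordings. No expert is available. *Which list should we keep? How much accuracy do we lose by not knowing?*

The usual answer is to hide some labels and score the programs on them. But we care about how the programs behave on the full data, and a black box may behave differently once its input is altered. Overwriting $m$ random labels can change the law of the input by about $m/\sqrt n$ in total variation, while a test set of size $m$ has error $1/\sqrt m$. Balancing the two gives $n^{-1/6}$. For two lists fixed in advance, the price of choosing would be only $n^{-1/2}$.

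Given only **noisy labels** and **the noise matrix**, we ask (i) how well we can select among arbitrary denoisers, (ii) whether calling them as black boxes suffices, and (iii) whether it helps to output something other than one of their answers.

We introduce Black Box Path Selection (BBPS). It overwrites about $\sqrt n$ labels and then restores them one at a time. Each restored label serves as a test point for an online learner. Writing $\varepsilon=\log M/\sqrt n$, our contributions are:

1. A regret bound of order $\sqrt\varepsilon$ for BBPS.
2. A lower bound of $n^{-o(1)}\sqrt{\min(\varepsilon,1)}$ for every selection rule and every $M\ge2$.
3. A proof that no aggregation method achieves $n^{o(1)}\varepsilon^{\alpha}$ for all $M$ if $\alpha>1/2$.
4. Matching bounds for selecting among bounded estimators of a Gaussian mean.

Compared with the randomized loss estimation of Ordentlich (2020), BBPS (i) handles any number of classes and denoisers, (ii) returns a candidate's answer on the unperturbed data, and (iii) has a rate that is optimal among selection rules up to $n^{o(1)}$.

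## 2 Prior Work

Weissman et al. (2005) compete with the best sliding-window denoiser by inverting the noise matrix. The same moment identity corrects losses under label noise (Natarajan et al., 2013) and recovers label frequencies from a black box predictor (Lipton et al., 2018). We use it in Lemma 1.

The closest work is by Ordentlich (2020), who asks whether one can compete with two *arbitrary* denoisers. He shows that plain loss estimation can fail, and that adding a randomization step yields vanishing regret on the binary symmetric channel. The idea of perturbing the denoisers' input is his. To our knowledge, the optimal rate has not been determined, even in that case.

For Gaussian means, estimators computed from the same data can be aggregated when they are projections (Leung & Barron, 2006) or affine maps (Dalalyan & Salmon, 2012; Bellec, 2018). Bellec & Zhang (2021) analyze selection by Stein's unbiased risk estimate for Lipschitz estimators. We assume no regularity.

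Our algorithm borrows from progressive validation (Blum et al., 1999), $p$-norm online learning (Gentile, 2003), and the forgetting used in expert tracking (Herbster & Warmuth, 1998). Our lower bounds use random binning (Slepian & Wolf, 1973; Cover, 1975) and leftover hashing (Impagliazzo et al., 1989). The first construction is a coding analogue of recursive majority, which is nearly as noise sensitive as a monotone function can be (Mossel & O'Donnell, 2003). The second uses a recursion of truncated sums resembling that of Derrida & Retaux (2014).

## 3 Problem setup

Labels lie in $[k]=\{1,\dots,k\}$, with $k\ge2$. The clean labels $x\in[k]^n$ are fixed and unknown, and we observe $Z\in[k]^n$. We make three assumptions:

**A.1** The $Z_j$ are independent, with $\mathbb P(Z_j=z)=W(x_j,z)$ for a known stochastic matrix $W$.

**A.2** Every entry of $W$ is at least $w>0$.

**A.3** $W$ is invertible.

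A.1 is the usual model of class-conditional noise. A.2 lets us overwrite a label without creating an impossible input. A.3 makes clean label frequencies identifiable. All three hold for binary symmetric noise with flip probability in $(0,1/2)$.

A *denoiser* is any map $f:[k]^n\to[k]^n$. Features, if present, are regarded as part of $f$. Its risk is
$$R(f,x)=\frac1n\sum_{j=1}^n\mathbb P\big(f_j(Z)\ne x_j\big).$$
Given candidates $f^1,\dots,f^M$ with $M\ge 2$, an *aggregator* is any randomized denoiser $\hat f$. It is a *selector* if $\hat f(z)\in\{f^1(z),\dots,f^M(z)\}$ for all $z$. Define
$$\mathrm{Agg}_n(M)=\max_{f^1,\dots,f^M}\ \min_{\hat f}\ \max_{x}\Big[R(\hat f,x)-\min_iR(f^i,x)\Big],$$
and define $\mathrm{Sel}_n(M)\ge\mathrm{Agg}_n(M)$ by restricting $\hat f$ to selectors. In both definitions $\hat f$ may depend on the complete description of the candidates.

Throughout, $\varepsilon=\log M/\sqrt n$, and $\|\cdot\|$ is the Euclidean norm. Entropies are in bits. The *surprisal* of a discrete variable $A$ given $D$ is $-\log_2\mathbb P(A=a\mid D)$ evaluated at $a=A$. Constants $c,C>0$ may change between lines and depend only on $W$ unless stated otherwise.

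## 4 Main results

We start by turning one overwritten label into an unbiased test. Draw $J\in[n]$ and $\xi\in[k]$ uniformly, and let $Z'$ be $Z$ with entry $J$ replaced by $\xi$. Define
$$\hat\ell_i=k\sum_{y\in[k]}W^{-1}(Z_J,y)\,W(y,\xi)\,\mathbf 1\{f^i_J(Z')\ne y\}.\tag{1}$$
Then $|\hat\ell_i|\le\kappa:=k\max_z\sum_y|W^{-1}(z,y)|$. Let $\ell_i(z)$ be the fraction of coordinates on which $f^i(z)$ differs from $x$.

**Lemma 1.** *For every function $u:[k]^n\to\mathbb R$, we have $\mathbb E[u(Z')\hat\ell_i]=\mathbb E[u(Z)\ell_i(Z)]$.*

*Proof.* Given $J=j$, the label $Z_j$ is independent of $Z'$, and $\mathbb E\,W^{-1}(Z_j,y)=\mathbf 1\{y=x_j\}$. The remaining factor $kW(x_j,\xi)$ changes the law of $\xi$ from uniform to that of $Z_j$. Now average over $j$. ∎

Let $\Lambda=1+\log M$, and let $\mathcal B$ be the Bregman divergence of $\psi(p)=\frac\Lambda2\|p\|_{1+1/\Lambda}^2$ on the simplex in $\mathbb R^M$.

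> **Algorithm 1** Black Box Path Selection
>
> **Input:** noisy labels $Z$, candidates $f^1,\dots,f^M$, step size $\eta$.
>
> The subroutine $\mathrm{Weights}(z)$ uses fresh randomness in each call:
> 1. With probability $1/(1+\sqrt n)$, return the uniform distribution.
> 2. Otherwise draw $J,\xi$, form $z'$ from $z$, and set $p=\mathrm{Weights}(z')$.
> 3. Compute $\hat\ell$ from $(z,J,\xi)$ by (1). Return the minimizer of $\eta\langle\hat\ell,\cdot\rangle+\mathcal B(\cdot,p)$ over the simplex.
>
> **Output:** $f^{I}(Z)$, where $I$ is drawn from $\mathrm{Weights}(Z)$.

The recursion calls each candidate $\sqrt n$ times in expectation.

**Theorem 2 (Regret of BBPS).** *With $\eta=2\sqrt\Lambda/(e\kappa(nkw)^{1/4})$, BBPS satisfies, for all candidates and all $x$,*
$$R(\hat f,x)-\min_iR(f^i,x)\le\frac{2e\kappa\sqrt{1+\log M}}{(nkw)^{1/4}}.$$

**Theorem 3 (Lower bound for selection).** *For all $n\ge n_0(W)$ and all $M\ge2$,*
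$$\mathrm{Sel}_n(M)\ge e^{-C\sqrt{\log n}}\sqrt{\min(\varepsilon,1)}.$$

**Theorem 4 (Lower bound for aggregation).** *For every $\alpha>1/2$ there is $\beta>0$ such that, whenever $n\ge n_0(W,\alpha)$ and $n^{-\beta}\le\varepsilon\le1$,*
$$\mathrm{Agg}_n(M)\ge e^{-C\sqrt{\log n}}\,\varepsilon^{\alpha}.$$

Theorems 2 and 3 give $\mathrm{Sel}_n(2)=n^{-1/4+o(1)}$. For comparing arbitrary denoisers, $n$ noisy labels are thus worth about as much as $\sqrt n$ fresh test labels. Knowing the candidates' code improves the worst case by at most $n^{o(1)}$.

Theorem 4 concerns large families of candidates. Apply it at $\varepsilon\approx n^{-\beta}$ with $\alpha$ close to $1/2$. It shows that no aggregator can replace the square root in Theorem 2 by a larger power for all $M$.

**Proof of Theorem 2.** Fix $x$ and $i$, let $e_i$ be the $i$th vertex of the simplex, and put $\mathrm{Reg}=R(\hat f,x)-R(f^i,x)$. Since $\langle\nabla\psi(p),p\rangle=2\psi(p)$ and $\nabla\psi(p)\ge0$,
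$$0\le\mathcal B(e_i,p)\le\psi(e_i)+\psi(p)\le\Lambda.$$
Let $\Phi(z)=\mathbb E\,\mathcal B(e_i,\mathrm{Weights}(z))$ and $\bar p(z)=\mathbb E\,\mathrm{Weights}(z)$.

**The last update measures the regret.** By Lemma 1,
$$\mathbb E\langle\hat\ell,\bar p(Z')-e_i\rangle=\mathbb E\langle\ell(Z),\bar p(Z)-e_i\rangle=\mathrm{Reg}.$$
Also $\|\hat\ell\|_{1+\Lambda}\le e\kappa$. With $\delta=1/(1+\sqrt n)$, the mirror descent inequality (Appendix B) gives
$$\mathbb E\Phi(Z)\le\delta\Lambda+(1-\delta)\Big[\mathbb E\Phi(Z')-\eta\,\mathrm{Reg}+\tfrac12\eta^2e^2\kappa^2\Big].$$

**The potential barely changes.** The law of $Z'$ has density $\frac1n\sum_j1/(kW(x_j,Z_j))$ with respect to the law of $Z$. The summands are independent, with mean $1$ and second moment at most $1/(kw)$. Hence $\mathbb E\Phi(Z')-\mathbb E\Phi(Z)\le\Lambda/\sqrt{nkw}$.

Using $\Phi\ge0$, $\delta/(1-\delta)=1/\sqrt n$ and $kw\le1$, we get
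$$\eta\,\mathrm{Reg}\le\frac{2\Lambda}{\sqrt{nkw}}+\frac{\eta^2e^2\kappa^2}2.$$
Substituting $\eta$ finishes the proof. ∎

Both lower bounds come from priors under which a short secret moves the posterior a long way. We state four lemmas here and prove them in Appendix A.

A *label experiment* is a random triple $(X,U,V)$ consisting of clean labels $X\in[k]^n$, a finite-valued *secret* $U$, and a *public* variable $V$. Given $X$, we draw $Z$ by A.1, independently of $(U,V)$. Let $\pi_j$ be the law of $X_j$ given $(V,Z)$, and let $\pi_j'$ be its law given $(V,Z,U)$.

**Lemma 5 (Secrets cause regret).** *If $U$ takes at most $M$ values, then*

(a) $\mathrm{Agg}_n(M)\ge\frac1n\sum_j\mathbb E[\max_y\pi_j'(y)-\max_y\pi_j(y)]$;

(b) $\mathrm{Sel}_{n'}(M)\ge\frac1{n'}\big(\frac1{2k}\sum_j\mathbb E\|\pi'_j-\pi_j\|_1-1\big)$ *for every $n'\ge2n$.*

A *Gaussian experiment* is a triple $(s,U,V)$ with $U$ finite-valued and $s\in\mathbb R^n$, such that $\mathbb P(|\langle v,s\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t>0$. We observe $Y=s+g$, where $g\sim N(0,I)$ is independent of the triple. The *shift* is
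$$d=\mathbb E[s\mid V,Y,U]-\mathbb E[s\mid V,Y].$$

**Lemma 6 (From Gaussian noise to label noise).** *Let $n\ge n_0(W)$. For every Gaussian experiment there is a label experiment $(X,U,V^*)$ with the same secret, and there are events $E_j$ determined by $(V^*,Z)$, such that:*

(a) $\sum_j\mathbb E\big[\mathbf 1_{E_j}\|\pi_j'-\pi_j\|_1\big]\ge e^{-C\sqrt{\log n}}\big(\sqrt n\,\mathbb E\|d\|-1\big)$.

(b) *If $s\sim N(0,I)$ is independent of $V$, then $\pi_j$ is the uniform distribution on the event $E_j$.*

(c) *The surprisals of $U$ given $(V^*,Z)$ and given $(V,Y)$ can be coupled to differ by at most $2$ with probability at least $1-1/n$.*

**Lemma 7 (Size of the shift).** *In a Gaussian experiment with $\|s\|\le B$ and a secret taking at most $M\ge2$ values, $\mathbb E\|d\|^2\le3B\log M$.*

An *$r$-bit hash* is a uniformly random function into $\{0,1\}^r$, independent of its argument and of all variables defined before it.

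**Lemma 8 (Hashing).** *Let $A$ be finite-valued, with surprisal $T$ given $D$. Let $\phi$ be an $r$-bit hash and let $\gamma>0$.*

(a) *$A$ can be guessed from $(D,\phi,\phi(A))$ with error probability at most $\mathbb P(T>r-\gamma)+2^{-\gamma}$.*

(b) *Replacing $\phi(A)$ by an independent uniform string changes the law of $(D,\phi,\phi(A))$ by at most $\mathbb P(T<r+\gamma)+2^{-\gamma/2}$ in total variation.*

Lemma 6 needs a large *first* moment of the shift. The next result shows that the first moment can nearly reach the limit set by Lemma 7.

**Proposition 9.** *For all large $n$ and all $M\ge2$, there is a Gaussian experiment with $\|s\|\le\sqrt n$, a secret taking at most $M$ values, and*
$$\mathbb E\|d\|\ge e^{-C\sqrt{\log n}}\sqrt{n\min(\varepsilon,1)}.$$

*Proof.* We build a tree of hashes. Each level sharpens the transition from hiding the secret to revealing it, which makes the second moment of the shift large. Independence between subtrees keeps the fourth moment small. All constants in this proof are absolute.

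**Blocks.** A block of size $m$ is a triple $(s,U,V)$ with $s$ uniform on $\{\pm1\}^m$ and $U$ a string of bits. For $t\in[1/2,1]$, set
$$D_t=(V,\sqrt t\,s+g),\qquad d_t=\mathbb E[s\mid D_t,U]-\mathbb E[s\mid D_t].$$
If $U$ is one bit, regard it as a sign. The *output* of the block is then $o=U\zeta$, where $\zeta$ is an independent sign with mean $1/2$. Put $\Gamma=\|\mathrm{Cov}(U,s\mid D_t)\|^2$. This covariance equals $\mathbb E[Ud_t\mid D_t]$, so Lemma 7, applied to $\sqrt t\,s$, gives
$$\mathbb E\Gamma\le\mathbb E\|d_t\|^2\le3\sqrt m.\tag{2}$$

Call a one-bit block *sharp* on $[t_-,t_+]$ if $H(o\mid D_{t_-})-H(o\mid D_{t_+})\ge c_0$. A *leaf* has $m=1$, $U=s$, and constant $V$. Fix $c_0\in(0,0.1]$ so that a leaf is sharp on $[1/2,1]$.

To build a *parent*, concatenate $b$ independent copies of a one-bit block, and apply an $(r+h)$-bit hash to their outputs $(o_1,\dots,o_b)$. Publish the children's public variables, the hash function, and the first $r$ bits of its value. The last $h$ bits form the parent's secret.

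**Each level sharpens the transition.** Let $K$ be a large constant and $b_0=\lceil(K/c_0)^2\rceil$. Suppose that $b\ge b_0$, that $1\le h\le\sqrt b$, and that the child is sharp on an interval of length $\omega$. Cut this interval into $\lfloor c_0\sqrt b/K\rfloor$ equal parts. On one part $[t_-,t_+]$, the child's entropy $H(o\mid D_t)$ drops by at least $K/\sqrt b$. That part has length at most $C\omega/\sqrt b$.

Let $S_t$ be the surprisal of $(o_1,\dots,o_b)$ given the children's data. It is a sum of $b$ independent terms in $[0,2]$. Thus its variance is at most $b$, and its mean drops by at least $K\sqrt b$ from $t_-$ to $t_+$. Set $r=\lceil(\mathbb ES_{t_-}+\mathbb ES_{t_+})/2\rceil$. By Chebyshev's inequality, each of
$$S_{t_+}\le r-K\sqrt b/4,\qquad S_{t_-}\ge r+h+(K/4-2)\sqrt b$$
holds with probability at least $1-16/K^2$.

By Lemma 8, the parent's secret can be guessed at $t_+$, and at $t_-$ it can be coupled to equal a uniform string independent of the parent's data. Both error probabilities tend to zero as $K\to\infty$, uniformly in $b$ and $h$. By Fano's inequality we can fix $K$ so that the parent satisfies
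$$H(U\mid D_{t_-})\ge0.99h,\qquad H(U\mid D_{t_+})\le0.01h.\tag{3}$$
If $h=1$, then $H(U\mid D_t)\le H(o\mid D_t)\le H(U\mid D_t)+H(\zeta)$, and $H(\zeta)<0.82$. So the parent is sharp on $[t_-,t_+]$, and we can repeat the construction.

**The fourth moment stays small.** Fix $t$. Write $s^i,D^i,\Gamma_i$ for the quantities of child $i$, and let $\nu_i=\mathbb E[o_i\mid D^i]\in[-\frac12,\frac12]$. Since $o_i$ is a sign,
$$\mathbb E[s^i\mid D^i,o_i]=\mathbb E[s^i\mid D^i]+(o_i-\nu_i)v_i,\qquad v_i=\frac{\mathrm{Cov}(o_i,s^i\mid D^i)}{1-\nu_i^2},$$
and $\|v_i\|\le\frac23\sqrt{\Gamma_i}$. Given $(D^i,o_i)$, the vector $s^i$ is independent of the parent's data and secret. Therefore the $i$th part of the parent's $d_t$ is
$$\big(\mathbb E[o_i\mid D_t,U]-\mathbb E[o_i\mid D_t]\big)v_i.$$
If $h=1$, the $i$th part of the parent's $\mathrm{Cov}(U,s\mid D_t)$ is $\mathrm{Cov}(U,o_i\mid D_t)v_i$. It follows that
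$$\|d_t\|^2\le2\sum_i\Gamma_i,\qquad\text{and}\qquad\Gamma\le\sum_i\Gamma_i\ \text{ if }h=1.\tag{4}$$
The $\Gamma_i$ are independent. For a parent of size $m$, (2) gives
$$\mathbb E\Big(\sum_i\Gamma_i\Big)^2\le b\,\mathbb E\Gamma_1^2+b^2(\mathbb E\Gamma_1)^2\le b\,\mathbb E\Gamma_1^2+9bm.\tag{5}$$
A leaf has $\Gamma\le1$. By induction, $L$ levels with $b$ children and $h=1$ give $\mathbb E\Gamma^2\le(1+9bL)b^L$.

**Choosing the parameters.** Let
$$b=\lceil e^{\sqrt{\log n}}\rceil,\qquad h=\min\big(\lfloor\log_2M\rfloor,\lfloor\sqrt{n/b_0}\rfloor\big).$$
Use $L$ one-bit levels with $b$ children each, followed by a root with $b_0h^2$ children and an $h$-bit secret. Take the largest $L\ge0$ for which the size $m=b_0h^2b^L$ is at most $n$. Then $m\ge n/b$ and $L\le\sqrt{\log n}$.

The root satisfies (3) on an interval of length at most $C^{L+1}/\sqrt m$. The I-MMSE identity (Appendix B) gives
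$$-\frac{\mathrm d}{\mathrm dt}H(U\mid D_t)=\frac{\mathbb E\|d_t\|^2}{2\log2}.$$
Hence $\mathbb E\|d_t\|^2\ge C^{-L-1}h\sqrt m$ for some $t$. By (4) and (5),
$$\mathbb E\|d_t\|^4\le4m(1+9bL+9b_0h^2).$$
Hölder's inequality now yields
$$\mathbb E\|d_t\|\ge\frac{(\mathbb E\|d_t\|^2)^{3/2}}{(\mathbb E\|d_t\|^4)^{1/2}}\ge e^{-C\sqrt{\log n}}\sqrt h\,n^{1/4}.$$
We have $h\ge c\sqrt n\min(\varepsilon,1)$. The signal $\sqrt t\,s$, padded with zeros, gives the required experiment. Its tail condition holds by Hoeffding's inequality. ∎

**Proof of Theorem 3.** Apply Proposition 9 in dimension $\lfloor n/2\rfloor$. Lemma 6(a) gives a label experiment with
$$\sum_j\mathbb E\|\pi_j'-\pi_j\|_1\ge e^{-C\sqrt{\log n}}\,n\sqrt{\min(\varepsilon,1)}\ge n^{3/4-o(1)}.$$
Lemma 5(b) finishes the proof. ∎

For aggregators, moving the posterior is not enough. The secret must change the best guess, so we arrange for many posteriors to be tied without it.

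**Proof of Theorem 4.** We may assume $\alpha<1$. In this proof, constants outside the factor $e^{-C\sqrt{\log n}}$ may depend on $\alpha$. We construct a long secret that reveals a fraction of order $\rho^L$ of the coordinates, while its surprisal has variance only of order $n\rho^{L/\alpha}$. Hashing then shortens the secret to about one standard deviation of its surprisal.

**Truncating a Gaussian.** For a standard normal $G$, let $p_u=\mathbb P(G>u)$ and $v_u=\mathrm{Var}\min(G,u)$. As $u\to\infty$,
$$1-v_u\ge\mathbb E[(G^2-u^2)\mathbf 1\{G>u\}]\ge2u\,\mathbb E(G-u)_+=(2-o(1))p_u.$$
Since $1<1/\alpha<2$, we can fix $u>0$ with $\frac12<v_u<1-p_u/\alpha\le(1-p_u)^{1/\alpha}$. Then fix $\rho\in(0,1-p_u)$ with $v_u<\rho^{1/\alpha}$.

**A forest of hashes.** Let $s\sim N(0,I_n)$. Arrange its coordinates as the leaves of $N=\lfloor n/b^L\rfloor$ complete $b$-ary trees of height $L$, ignoring any left over. The *message* of leaf $j$ is $\mathrm{sign}(s_j)$. The message of a node at height $l$ is an $r_l$-bit hash of the tuple of its children's messages. Every node has its own hash. Let $V$ list the hash functions, and let $U$ list the messages of the roots.

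Let $T_l$ be the surprisal of a message at height $l$ given $(V,Y)$. The variable $T_0$ has positive variance and all moments. The surprisal $S_l$ of the children's tuple is a sum of $b$ independent copies of $T_{l-1}$. With $\sigma_l^2=\mathrm{Var}\,S_l$, set $r_l=\lceil\mathbb ES_l+u\sigma_l\rceil$.

**Variance of the surprisal.** We have $2^{-T_l}=2^{-S_l}+\chi_l$, where $\chi_l$ is the posterior mass of the other tuples with the same hash. Given the children's subtrees, the mean of $\chi_l$ is at most $2^{-r_l}$. Moreover,
$$-\log_2(1+2^{r_l}\chi_l)\le T_l-\min(S_l,r_l)\le(T_l-r_l)_+.$$
The message takes at most $2^{r_l}$ values, so $\mathbb P(T_l>r_l+t)\le2^{-t}$. Together with Markov's inequality for $\chi_l$, this bounds the $L^4$ norm of $T_l-\min(S_l,r_l)$ by an absolute constant.

Let $K_0$ be the larger of $324$ and the kurtosis of $T_0$. We claim that if $b$ is a large enough constant, then for all $l\ge1$,
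$$\tfrac12\sigma_l^2\le\mathrm{Var}\,T_l\le\rho^{1/\alpha}\sigma_l^2,\qquad\mathrm{kurtosis}(T_l)\le K_0.\tag{6}$$
Assume this below height $l$. Then $\sigma_l^2\ge(b/2)^{l-1}\,b\,\mathrm{Var}\,T_0$. The standardized $S_l$ has fourth moment at most $3+K_0/b\le4$. By the Berry–Esseen theorem, it is within $C/\sqrt b$ of $G$ in Kolmogorov distance. Hence $\mathrm{Var}\,T_l/\sigma_l^2\to v_u$ as $b\to\infty$, uniformly in $l$, which proves the variance bounds.

Truncation is $1$-Lipschitz, so
$$\|T_l-\mathbb ET_l\|_{L^4}\le2\cdot4^{1/4}\sigma_l+C\le3\sigma_l.$$
The kurtosis is therefore at most $4\cdot 81=324$, proving (6). In particular, the surprisal $T$ of $U$ given $(V,Y)$ satisfies
$$\mathrm{Var}\,T\le Cn\rho^{L/\alpha}.\tag{7}$$

**The secret reveals many leaves.** Call a leaf *good* if $1\le T_0\le2$, which has constant probability. Call a node at height $l\ge1$ good if
$$S_l\le r_l-2\sqrt{\sigma_l}\qquad\text{and}\qquad\chi_l\le2^{-S_l-\sqrt{\sigma_l}}.$$
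Condition on the whole subtree of one child, and suppose this child is good. Its surprisal is at most $r_{l-1}$, or at most $2$ for a leaf. By (6), this exceeds its mean by at most $C\sigma_l/\sqrt b$.

Apply Berry–Esseen to the other $b-1$ children. The first condition holds with probability at least $1-p_u-o(1)$ as $b\to\infty$, uniformly in $l$. Given the first condition, the second fails with probability at most $2^{-\sqrt{\sigma_l}}$. Fix $b$ so large that both hold with conditional probability at least $\rho$, and that $\sum_{l\ge1}2^{-\sqrt{\sigma_l}}\le0.1$. Then a given leaf and all its ancestors are good with probability at least $c\rho^L$.

At a good node, the true tuple has posterior probability at least $1-2^{-\sqrt{\sigma_l}}$ given $(V,Y)$ and the node's message. Given $(V,Y)$, the messages along a path form a Markov chain. So if the whole path above leaf $j$ is good, learning $U$ raises the posterior probability of the true sign of $s_j$ from at most $0.5$ to at least $0.9$.

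At a good leaf $|Y_j|$ is bounded, so the conditional means of $s_j$ given its two possible signs differ by at least a constant. Given its sign and $(V,Y)$, the coordinate $s_j$ is independent of $U$. Thus $|d_j|\ge c$ whenever the path is good.

The number of good paths is a sum of $N$ independent variables in $[0,b^L]$, each with mean at least $c\rho^Lb^L$. If $N\rho^L$ is large, Chebyshev's inequality gives
$$\mathbb E\|d\|\ge c\sqrt{n\rho^L}.\tag{8}$$

**Breaking ties.** Take the smallest $L$ with $\rho^L\le(\varepsilon/\log n)^{2\alpha}$. Choose $\beta\le1/10$ small enough that $b^L\le n^{1/4}$ for large $n$. Then $N\ge n^{3/4}/2$ and $N\rho^L\to\infty$.

Pass to a label experiment by Lemma 6. Part (b) applies, so on $E_j$,
$$\max\pi'_j-\max\pi_j\ge\frac1{2k}\|\pi'_j-\pi_j\|_1.$$
The complement of $E_j$ contributes a nonnegative expectation, by Jensen's inequality. With (8) and Lemma 6(a), we get for large $n$
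$$\Delta:=\frac1n\sum_j\mathbb E[\max\pi_j'-\max\pi_j]\ge e^{-C\sqrt{\log n}}\varepsilon^\alpha\ge n^{-1/8}.\tag{9}$$

**Shortening the secret.** Let $h=\lfloor\log_2M\rfloor$. By (7), $T$ has standard deviation at most $Ch/\log n$. It is a sum of $N$ i.i.d. terms of bounded kurtosis. By Berry–Esseen and Lemma 6(c), the surprisal of $U$ given $(V^*,Z)$ is within $h/4+2$ of $\mathbb ET$, except with probability $Cn^{-3/8}$.

Let $r=\max(0,\lfloor\mathbb ET-h/2\rfloor)$, and apply a new $(r+h)$-bit hash to $U$. Publish the hash function and the first $r$ bits. The last $h$ bits form the new secret, which takes at most $M$ values.

With the new secret, Lemma 8(a) recovers $U$ with error probability at most $Cn^{-3/8}$. So $X_j$ can be guessed with probability at least $\mathbb E\max\pi_j'-Cn^{-3/8}$.

Without it, the published bits are of little use. This is clear if $r=0$. Otherwise, conditioning additionally on $X_j$ lowers the surprisal of $U$ by at most $-\log_2\pi_j(X_j)$. This exceeds $\log_2(kn)$ with probability at most $1/n$. Apply Lemma 8(b) to the first $r$ bits, with $D=(V^*,Z,X_j)$ and $\gamma=h/8$. It shows that $X_j$ can be guessed with probability at most $\mathbb E\max\pi_j+Cn^{-3/8}$.

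Lemma 5(a) and (9) give $\mathrm{Agg}_n(M)\ge\Delta-Cn^{-3/8}\ge\Delta/2$. ∎

## 5 Application of the results

### 5.1 Cross-validation and mixing

Consider any procedure that tunes a hyperparameter and then runs the chosen denoiser on all the data. It is a selector, whether it tunes by cross-validation, the bootstrap or an unbiased risk estimate. Theorem 3 shows that its worst-case regret is at least $n^{-1/4-o(1)}$, already for a binary hyperparameter.

The bound also covers procedures that compute a weight vector from the data and use it to draw a candidate separately for each coordinate. By linearity, such a procedure has the same risk as a selector that draws once.

### 5.2 Selecting an estimator of a Gaussian mean

Let $Y\sim N(\theta,I_n)$ with $\|\theta\|\le\sqrt n$. The candidates are arbitrary measurable maps with $\|f^i(Y)\|\le2\sqrt n$, and the risk is $\frac1n\mathbb E\|f(Y)-\theta\|^2$. Define the minimax selection regret $\mathrm{Sel}^{\mathrm G}_n(M)$ as in Section 3, with suprema and infima.

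**Proposition 10.** *For all large $n$ and all $M\ge2$,*
$$e^{-C\sqrt{\log n}}\sqrt{\min(\varepsilon,1)}\le\mathrm{Sel}^{\mathrm G}_n(M)\le14\sqrt\varepsilon.$$

*Proof.* For the lower bound, take $\theta=s$ from Proposition 9 and put $\bar\theta=\mathbb E[\theta\mid V,Y]$. For each value of $V$, define $f^i=\bar\theta+\sqrt n\,v_i$. Here $v_i$ is the unit vector along the value of $d$ when $U=i$, and is any unit vector if that value is zero or undefined.

All candidates have the same conditional risk given $(V,Y)$. So every selector has average risk $\frac1n\mathbb E\|\theta-\bar\theta\|^2+1$. The average risk of $f^U$ is smaller by $2\mathbb E\|d\|/\sqrt n$, which gives the lower bound.

For the upper bound, the risks are continuous in $\theta$, uniformly over selectors and candidates. It therefore suffices to treat finite sets of $\theta$. By the minimax theorem, we may then fix a prior on $(\theta,U)$, where $U$ indexes the comparator. Select the candidate $f^I$ nearest to $\bar\theta=\mathbb E[\theta\mid Y]$. Then
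$$\mathbb E\big[\|f^I-\theta\|^2-\|f^U-\theta\|^2\big]\le2\,\mathbb E\langle f^U-f^I,d\rangle\le8\sqrt n\,\mathbb E\|d\|.$$
By Lemma 7, the right side is at most $8\sqrt3\,n\sqrt\varepsilon$. ∎

## 6 Discussion

**Worst-case candidates.** Our hard denoisers are built from random hashes, and we do not claim that they can be computed efficiently. The lower bounds show that a polynomially better guarantee for selection needs some assumption on the candidates. BBPS needs none.

**Aggregating few denoisers.** Theorem 3 covers every $M$, but Theorem 4 needs $\log M\ge n^{1/2-\beta}$. For two denoisers we prove $\mathrm{Agg}_n(2)=O(n^{-1/4})$, and we do not determine whether an unrestricted aggregator can do better.

**Future work.** The factor $e^{-C\sqrt{\log n}}$ comes from the tree in Proposition 9 and from Lemma 6. We do not know whether it can be removed. We have also not optimized the dependence on $W$, or treated the case where $W$ must be estimated.

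## A Proofs

**Proof of Lemma 5.** For each value of $V$ we define $M$ candidates. A regret guarantee holds for every $x$ and every comparator. We may therefore average it over $(V,X,U)$, with $f^U$ as the comparator.

(a) Let $f^i_j$ be a most likely value of $X_j$ given $(V,Z)$ and $U=i$. The accuracy of $f^U$ at coordinate $j$ is $\mathbb E\max\pi_j'$. No aggregator has accuracy above $\mathbb E\max\pi_j$ there.

(b) Append $n'-n\ge n$ coordinates whose clean label is $1$. For $j\le n$, let $f^i_j$ maximize $\mathbb P(X_j=y\mid V,Z,U=i)-\pi_j(y)$ over $y$, choosing arbitrarily if $U=i$ is impossible. On the appended coordinates, $f^i$ outputs only the labels $1$ and $2$. The number of ones is the integer nearest to $n-\sum_{j\le n}\pi_j(f_j^i)$.

Given $(V,Z)$, the expected number of correct labels is within $1/2$ of $n$ for every candidate, and hence for every selector. For $f^U$, the expected number is at least
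$$n-\tfrac12+\sum_j\mathbb E\max_y\big(\pi_j'(y)-\pi_j(y)\big).$$
The largest entry of a zero-sum vector in $\mathbb R^k$ is at least $1/(2k)$ times its $\ell_1$ norm. ∎

The proof of Lemma 6 uses the following stability fact.

**Lemma 11.** *Suppose that $\mathbb P(D\ne\tilde D)\le\tau$, and that $\zeta$ lies in the unit ball of a finite-dimensional normed space. Then $\mathbb E[\zeta\mid D]$ and $\mathbb E[\zeta\mid\tilde D]$ are at expected distance at most $6\tau$. For finite-valued $U$, the surprisals given $D$ and given $\tilde D$ differ by more than $1$ with probability at most $17\tau$.*

*Proof.* Write the conditional means as $\mu(D)$ and $\tilde\mu(\tilde D)$, with both functions valued in the unit ball. Let $v(\cdot)$ be a measurable norming functional for $\mu(\cdot)-\tilde\mu(\cdot)$. Then
$$\mathbb E\langle v(D),\mu(D)\rangle-\mathbb E\langle v(\tilde D),\tilde\mu(\tilde D)\rangle=\mathbb E\langle v(D)-v(\tilde D),\zeta\rangle\le2\tau.$$
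Replacing $\tilde D$ by $D$ on the left costs at most $2\tau$. So $\mu(D)$ and $\tilde\mu(D)$ are at expected distance at most $4\tau$, and the first claim follows.

For the second claim, let $\zeta$ be the indicator vector of $U$, with the $\ell_1$ norm. Then
$$\mathbb P\big(\mu_U(D)>2\tilde\mu_U(D)\big)\le2\,\mathbb E\|\mu(D)-\tilde\mu(D)\|_1\le8\tau.$$
Add the symmetric bound and $\mathbb P(D\ne\tilde D)$. ∎

**Proof of Lemma 6.** Set $B=10\sqrt{\log n}$ and $a=e^{-\sqrt{\log n}}$.

**Spreading the shift.** For a uniformly random orthogonal matrix $O$ and a fixed vector $v$, we have $\mathbb E\|Ov\|_1\ge\sqrt{2n/\pi}\,\|v\|$. Fix $O$ with $\mathbb E\|Od\|_1\ge0.7\sqrt n\,\mathbb E\|d\|$.

Let $\theta$ be $Os$ with each coordinate clipped to $[-B,B]$, and let $\tilde Y=\theta+Og$. The tail condition gives $\mathbb P(\tilde Y\ne OY)\le2n^{-49}$ and $\mathbb E|\theta_j-(Os)_j|\le2n^{-50}$. Put
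$$\tilde d=\mathbb E[\theta\mid V,\tilde Y,U]-\mathbb E[\theta\mid V,\tilde Y].$$
Lemma 11, applied to each $\theta_j/B$ with and without conditioning on $U$, yields
$$\mathbb E\|\tilde d\|_1\ge0.7\sqrt n\,\mathbb E\|d\|-1/n.\tag{10}$$
It also shows that the surprisals of $U$ given $(V,Y)$ and given $(V,\tilde Y)$ are as close as (c) requires.

**Carrying part of the Gaussian noise in the labels.** Let $P$ be the distribution with $P(y)\propto1/W(y,2)$, and let $Q=PW$. Define
$$Q_\lambda(z)\propto Q(z)e^{\lambda\mathbf 1\{z=1\}},\qquad P_\lambda=Q_\lambda W^{-1}.$$
There is $\lambda_0=\lambda_0(W)>0$ such that $P_\lambda$ is a probability vector for $|\lambda|\le\lambda_0$. Over this range, both families trace line segments, so they are closed under mixing.

Draw $\xi_j\sim Q$ independently of everything else, and set $\hat Y_j=\tilde Y_j-a\mathbf 1\{\xi_j=1\}$. Let $q_j$ be the marginal density of $\tilde Y_j$. It satisfies $|(\log q_j)'(y)|\le|y|+B$. Using independent coins, mark coordinate $j$ as *hidden* with probability
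$$\tfrac12\,\mathbf 1\{|\hat Y_j|\le3B\}\,q_j(\hat Y_j)/q_j(\tilde Y_j).$$
This is at most $\frac12e^{5aB}\le1$ for large $n$. Let $V^*$ consist of $V$, $\hat Y$, the set of hidden coordinates, and the values $\xi_j$ at all other coordinates.

Let $\varphi$ be the standard normal density. Given $(\theta,U,V^*)$, the hidden $\xi_j$ are independent, with laws proportional to
$$Q(z)\,\frac{\varphi(\hat Y_j+a\mathbf 1\{z=1\}-\theta_j)}{q_j(\hat Y_j+a\mathbf 1\{z=1\})}.\tag{11}$$
This law is $Q_{\lambda_j}$ for some $|\lambda_j|\le10aB\le\lambda_0$.

Given $(\theta,U,V^*)$, draw $X_j\sim P_{\lambda_j}$ independently at hidden coordinates, and set $X_j=1$ elsewhere. Draw $Z$ from $X$ by A.1. The hidden $Z_j$ have exactly the conditional law of the hidden $\xi_j$, so we may identify them. The other $Z_j$ are independent noise.

Thus $(V^*,Z)$ is equivalent to $(V,\tilde Y)$ together with variables generated from $\tilde Y$ and independent randomness. In particular, the two give the same posterior for $U$. This proves (c).

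**The posterior of one label.** Let $F(y)=\log\mathbb P(U=i\mid V,\tilde Y=y)$, evaluated at $i=U$. Write $e_j$ for the $j$th coordinate vector, and let $E_j=\{j\text{ is hidden},\ Z_j=2\}$.

For hidden $j$, the law of $X_j$ given $(V^*,Z_{-j})$ is a mixture of the $P_{\lambda_j}$. It therefore equals some $P_\lambda$, and the corresponding law of $Z_j$ is $Q_\lambda$. Conditioning also on $U$ gives $P_{\lambda'}$ and $Q_{\lambda'}$. By Bayes' rule, on $E_j$,
$$\lambda'-\lambda=F(\tilde Y+ae_j)-F(\tilde Y),\qquad\pi_j\propto P_\lambda W(\cdot,2),\qquad\pi_j'\propto P_{\lambda'}W(\cdot,2),$$
where the products are entrywise.

By A.2, $P_\lambda$ is a Lipschitz function of $\pi_j$, and $\lambda$ is a Lipschitz function of $P_\lambda$. Hence $\|\pi_j'-\pi_j\|_1\ge c|\lambda'-\lambda|$. Given $(U,V,\tilde Y)$, the event $E_j$ has probability $\frac12Q(2)\mathbf 1\{|\tilde Y_j|\le3B\}$. Therefore
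$$\mathbb E\big[\mathbf 1_{E_j}\|\pi_j'-\pi_j\|_1\big]\ge c\,\Delta_j,\qquad\Delta_j:=\mathbb E\big[\mathbf 1\{|\tilde Y_j|\le3B\}\,|F(\tilde Y+ae_j)-F(\tilde Y)|\big].\tag{12}$$

Under the hypothesis of (b), the $\theta_j$ are independent of each other and of $V$. Averaging the numerator of (11) over $\theta_j$ cancels the denominator. So $\lambda=0$, and on $E_j$ we have $\pi_j(y)\propto P(y)W(y,2)$, which is uniform. This proves (b).

**From derivatives to differences.** Fix $j$ and let
$$\Psi(t)=F(\tilde Y+te_j)-F(\tilde Y)=\log\mathbb E[e^{t\theta_j}\mid V,\tilde Y,U]-\log\mathbb E[e^{t\theta_j}\mid V,\tilde Y].$$
Then $\Psi(0)=0$ and $\Psi'(0)=\tilde d_j$. Since $|\theta_j|\le B$, the function $\Psi$ is analytic and bounded by $1$ on the complex disc $|t|\le1/(4B)$. So its $l$th Taylor coefficient is at most $(4B)^l$ in absolute value.

Let $r=\lceil8\sqrt{\log n}\rceil$. For large $n$ we have $4Bra\le\sqrt a\le\frac12$. The Taylor polynomial $p$ of degree $r$ is therefore within $2n^{-4}$ of $\Psi$ on $[0,ra]$. The $r$th finite difference of $p(t)/t$ vanishes, which gives
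$$a\,p'(0)=\sum_{l=1}^r(-1)^{l+1}\binom rl\frac{p(la)}l.$$
Consequently,
$$a|\tilde d_j|\le2^r\Big(2n^{-4}+\sum_{l=0}^{r-1}\big|\Psi((l+1)a)-\Psi(la)\big|\Big).$$

Take expectations over the event $|\tilde Y_j|\le2B$. In the $l$th term, substitute $y=\tilde Y_j+la$. Then $|y|\le3B$, and the Gaussian density given $(\theta,U,V)$ changes by a factor of at most $e^{4Bra}\le2$. So each term of the sum contributes at most $2\Delta_j$.

The complementary event has probability at most $2n^{-50}$, and $|\tilde d_j|\le2B$ always. Summing over $j$,
$$\mathbb E\|\tilde d\|_1\le\frac{2r2^r}a\sum_j\Delta_j+\frac1n.$$
Since $2r2^r/a\le e^{C\sqrt{\log n}}$, combining this with (10) and (12) proves (a). ∎

**Proof of Lemma 7.** Let $F(y)=\log\mathbb P(U=i\mid V,Y=y)$, evaluated at $i=U$. Then $\nabla F(Y)=d$. Conditioning on $(V,Y,U)$ and using $\mathbb E[d\mid V,Y]=0$ gives $\mathbb E\langle s,d\rangle=\mathbb E\|d\|^2$. By Gaussian integration by parts and Cauchy–Schwarz,
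$$\mathbb E\|d\|^2=\mathbb E[\langle s,g\rangle F(Y)]\le B\sqrt{\mathbb EF(Y)^2}.$$
Since $\mathbb P(-F(Y)>t)\le Me^{-t}$, we have $\mathbb EF(Y)^2\le\log^2M+2\log M+2\le9\log^2M$. ∎

**Proof of Lemma 8.** (a) Given $D$, at most $2^{r-\gamma}$ values have surprisal at most $r-\gamma$. Guess one of these that has the observed hash. The probability that a wrong value on this list has the same hash as $A$ is at most $2^{-\gamma}$.

(b) Given $D$, let $\mu$ be the posterior restricted to values with surprisal at least $r+\gamma$. The mass that $\phi$ sends from $\mu$ to a fixed string has mean $2^{-r}\|\mu\|_1$. Its variance is at most $2^{-r}\sum_v\mu(v)^2\le2^{-2r-\gamma}$. Summing the standard deviations over all $2^r$ strings gives at most $2^{-\gamma/2}$. The discarded mass has expectation $\mathbb P(T<r+\gamma)$. ∎

## B Standard results

**Mirror descent** (Gentile, 2003; Shalev-Shwartz, 2012). For $\Lambda\ge1$, the function $\psi(p)=\frac\Lambda2\|p\|^2_{1+1/\Lambda}$ is $1$-strongly convex with respect to $\|\cdot\|_{1+1/\Lambda}$. Let $p,v$ lie in the simplex, and let $p^+$ minimize $\eta\langle\hat\ell,\cdot\rangle+\mathcal B(\cdot,p)$ over the simplex. Then
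$$\mathcal B(v,p^+)\le\mathcal B(v,p)-\eta\langle\hat\ell,p-v\rangle+\tfrac12\eta^2\|\hat\ell\|_{1+\Lambda}^2.$$

**The I-MMSE identity** (Guo et al., 2005). Let $s$ be a square-integrable random vector and $Y_t=\sqrt t\,s+g$, with $g\sim N(0,I)$ independent of $s$. With information measured in nats,
$$\frac{\mathrm d}{\mathrm dt}I(s;Y_t)=\tfrac12\,\mathbb E\big\|s-\mathbb E[s\mid Y_t]\big\|^2.$$
Apply this conditionally on $V$ and conditionally on $(V,U)$, and subtract. The result is $\frac{\mathrm d}{\mathrm dt}I(U;Y_t\mid V)=\frac12\mathbb E\|d_t\|^2$, the form used in Proposition 9.

**The Berry–Esseen theorem.** The standardized sum of $b$ i.i.d. variables with positive variance and kurtosis at most $K_0$ is within $K_0^{3/4}/\sqrt b$ of $N(0,1)$ in Kolmogorov distance.
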